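\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,enumitem,microtype}
\usepackage{tikz}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\setlist[enumerate]{itemsep=4pt,topsep=5pt}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\uv}{\underline v}
\title{Noisy Audits and the Funding of Discredited Agencies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies grant funding when audits are noisy and the
administrator lacks commitment. The recipient agency is either
committed or strategic. Time is continuous, audits measure diversion
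with Brownian noise, and the parties share a discount rate. When audits
are sufficiently precise relative to discounting, there is a unique
stationary equilibrium in regular strategies, which we solve up to one
scalar equation. Funding does not end abruptly. It is rationed over a
range of low reputations, where diversion leaves the administrator
exactly at break-even. As precision or patience grows, the share of the
budget that a strategic agency diverts tends to one half of the
break-even diversion rate, at every prior below the trust threshold.
Under exact verification this share vanishes with patience. In the
limit, an agency that has just been exposed as strategic still receives
half of the discounted budget. Near the limit and at the same priors,
cheaper auditing benefits the administrator and lowers the amount
advanced, but raises the amount diverted. In the discrete-time game
with any fixed positive probability of audit error, sufficiently
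patient players have no stationary equilibrium with a funding cutoff.
\end{abstract}

\section{Introduction}\label{sec:intro}

An administrator that cannot fine an implementing agency has one
sanction, which is to stop funding it. When an audit proves that money
was diverted, the sanction is easy to apply: the agency has been
identified and is not worth another advance. Audit evidence is often
less decisive. Receipts go missing at honest agencies, and even the
independent cost estimates used by \citet{Olken2007} measure theft with
error. No record then rules out honesty, and any agency can repair its
reputation if it is given another chance. Whether funding will actually
be withdrawn becomes a question about the administrator's own
incentives.

\citet{AL2026a} study the relationship under exact verification. An
administrator repeatedly chooses between no funding, unaudited funding,
and audited funding of an agency that is either committed or strategic.
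In their equilibrium, funding ends at the first adverse finding, audits
continue forever after a clean one, and a patient strategic agency
diverts a negligible share of the budget. They show that their
construction fails under any positive probability of a false accusation
and leave open what replaces it. The question remains open in the
revised version of their paper \citep[Section~5.3]{AL2026b}.

This paper answers it in continuous time. We keep the players, the
payoffs, and the three funding instruments, and let audits measure
diversion with Brownian noise. Under an explicit condition that audits
be precise relative to the common discount rate, we construct a
stationary equilibrium and prove that it is the only one. Strategies
need only satisfy a regularity condition. We do not assume cutoff
rules, monotonicity, or smooth values.

Our main result is that the administrator cannot cut off an agency it
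has exposed, however precise the audits are. Let $\rho$ be the rate of
diversion at which an audited project just breaks even. Take any prior
below the trust threshold, the reputation above which even a fully
deterrent audit is not worth its cost. As audits become precise or the
players become patient, the strategic agency diverts the fraction
$\rho/2$ of the full discounted budget. The limit does not depend on the
prior. The administrator does learn: with positive probability its belief
falls to a level at which the agency is almost known to be strategic.
From that date the agency nevertheless receives one half of the
discounted budget.

The reason is that stopping is optimal only if the agency is expected
to divert at least $\rho$. Against such an expectation, an agency that
diverts less than $\rho/2$ looks more like the committed type than like
the strategic type, and its reputation rises. If funding ended at a
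cutoff, a small gain in reputation would therefore be very valuable.
The agency would divert little, and the administrator would prefer to
continue. In equilibrium the sanction is spread thinly. Funding declines
with the logarithm of reputation and ends only at a belief that is
exponentially small in audit precision.

This changes the assessment of a monitoring reform. A lower audit cost
raises $\rho$, and a strategic agency takes half of the increase. For
priors below the trust threshold and sufficiently precise audits,
cheaper auditing reduces the amount advanced and increases the amount
diverted. The administrator still gains. The long-run comparison of
\citet{AL2026a} is reversed: audits end in finite time, and cheaper
auditing slightly raises long-run implemented spending.

Part of the argument extends to their discrete-time game. For any fixed
positive error probability and sufficiently patient players, that game
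has no stationary equilibrium with a funding cutoff. Any stationary
equilibrium with monotone values leaves the strategic agency a share of
the budget that stays bounded away from zero. We do not prove existence
or obtain the exact share in that game.

The closest analysis of noisy monitoring is \citet{EGMSW2022}. There an
agent manipulates a Brownian signal to delay an irreversible dismissal,
and the principal cares about the agent's type rather than its action.
The unique smooth Markov equilibrium has a dismissal cutoff, and a
patient principal gains nothing from the signal. We follow them in
solving the agent's indifference condition with the normal
distribution. Here the hidden action determines the principal's payoff,
information must be purchased, and funding can be resumed. A cutoff is
then impossible, and the principal does gain from learning.
\citet{FS2011} obtain uniqueness in continuous-time reputation games
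against myopic opponents.

The paper also relates to work on trust and oversight. Randomization by
an indifferent uninformed party goes back to \citet{KW1982}, and in
\citet{Phelan2006} the participation of myopic households rises
gradually with a government's reputation. Our rationing region is of
this kind, but the uninformed party is patient and controls the flow of
information. The likelihood-ratio reasoning behind the factor one half
is in the spirit of \citet{FL1992}, although their payoff bound does not
deliver it, since the committed type diverts nothing.
\citet{KLP2025} study discipline and selection when myopic voters can
replace the incumbent, and \citet{AK2024} study inspections without
commitment or fixed types. Unmonitored periods serve as a reward in
\citet{BD2021} and \citet{AL2026a}, as they do here. Finally,
\citet{AL2026b} find that discounted diversion is independent of audit
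cost under exact verification, and rises with cheaper audits if the
agency also earns a legitimate margin. Our comparison requires no
margin.

Section~\ref{sec:model} sets out the model and
Section~\ref{sec:equilibrium} solves it. Section~\ref{sec:longrun}
describes long-run outcomes. Section~\ref{sec:policy} contains the limit
theorem and the cost comparison. Section~\ref{sec:discussion} turns to
commitment and discrete time. Longer proofs are in the appendix.

\section{The model}\label{sec:model}

\subsection{Projects, audits, and payoffs}

Time is continuous, $t\geq0$. An administrator funds a flow of projects
at a single agency, and the full budget is one per unit of time. The
agency knows its fixed type. Type $H$ implements every funded project,
while type $O$ may divert advances. Both players discount at rate $r>0$,
and payoffs are discounted averages.

A unit of funding costs the administrator $k>0$, auditing it costs a
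further $c>0$, and implementing it yields the administrator $b>k+c$.
Type $O$ receives what it diverts and nothing else. At each date the
administrator publicly divides the budget into a share $\pi_0$ that is
withheld, a share $\pi_N$ advanced without audit, and a share $\pi_A$
advanced under audit. The shares can also be read as probabilities.
There are no fines or transfers, and the administrator cannot commit to
future shares.

Unaudited advances leave no trace, so type $O$ diverts all of them. It
chooses the fraction $a_t\in[0,1]$ of audited advances to divert. For
type $H$, $a_t=0$. The administrator's only information is the public
audit record
\begin{equation}
 dY_t=\lambda\pi_{A,t}a_t\,dt+\sqrt{\pi_{A,t}}\,dB_t,
 \label{eq:signal}
\end{equation}
where $B$ is a Brownian motion and $\lambda>0$ measures precision.
Information is proportional to audited funding, as it is to
experimentation in \citet{BH1999}. The record represents the sum of
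many small findings, each of which may be mistaken.

Define
\begin{equation}
 \theta=\frac r{\lambda^2},\qquad
 \rho=\frac{b-k-c}{b},\qquad
 p_H=1-\frac cb,\qquad
 \eta=\frac{1-\rho}{3}.
 \label{eq:constants}
\end{equation}
Thus $\rho$ is the break-even diversion rate, $p_H$ is the trust
threshold of \citet{AL2026a}, and $0<\rho<p_H<1$. Patience and precision
affect strategies and values only through $\theta$. We assume
\begin{equation}
 \theta\leq\frac{\rho^2}{8},\qquad
 \frac{\theta c}{b}\exp\left(\frac{\eta}{3\theta}\right)
 \geq\frac2{\eta^2}.
 \label{eq:domain}
\end{equation}
For any $b,k,c$, these restrictions hold when $\theta$ is small enough.
For example, they hold with $b=1$, $k=0.3$, $c=0.1$, $r=0.05$, and
$\lambda=4$. They are sufficient conditions and are not meant to be
sharp.

\subsection{Beliefs and equilibrium}

Let $p\in(0,1)$ be the posterior probability of type $H$, and let
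$z=(1-p)/p$ be the odds against it. We write functions of the belief in
terms of either variable. Primes on such functions denote derivatives
in $z$.

A stationary profile consists of Borel functions $\pi(z)$ and
$\alpha(z)$, where $\alpha$ is type $O$'s diversion rate under audit. It
is \emph{regular} if the audited set $\cA=\{z:\pi_A(z)>0\}$ is open,
$\pi_A$ is locally bounded away from zero on $\cA$, and $\alpha$ is
locally bounded away from zero on $(0,\infty)$. These conditions make
the belief process well defined. Note that $\alpha=0$ could not be
optimal where it is expected, since the record would then be ignored.

Put $s(z)=z\alpha(z)$. Bayes' rule gives
\begin{equation}
 dz_t=\lambda s(z_t)\,dY_t.
 \label{eq:bayes}
\end{equation}
Under type $H$, this equation has a weak solution, unique in law, until
$z$ leaves $\cA$ \citep[Section~5.5]{KS1991}. The belief is constant
afterwards. Since $s\leq z$, the odds are a positive martingale under
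$H$. Girsanov's theorem gives the law under any strategy of type $O$.
Under the strategy $\alpha$, its density at time $t$ is $z_t/z_0$.

Let $W$ be the value of type $O$, which is the share of the full
discounted budget that it diverts. Let $V$ be the administrator's value
and put $v=V/p$. The change of measure gives
\begin{align}
 W(z)&=\E_O\int_0^\infty re^{-rt}(\pi_N+\pi_Aa_t)\,dt,\notag\\
 v(z)&=\E_H\int_0^\infty re^{-rt}\{\pi_Nn(z_t)+\pi_Af(z_t)\}\,dt,
 \label{eq:payoffs}
\end{align}
where
\[
 n(z)=b-k-kz,\qquad f(z)=b\rho(1+z)-bs(z).
\]

A \emph{stationary equilibrium} is a regular stationary profile in which
each player's strategy is optimal from every initial belief. Deviations
may depend on the whole history, and the function $s$ in
\eqref{eq:bayes} is held fixed. We also require an optimal response to
unexpected audits: $\alpha=1$ on any open interval outside $\cA$ on
which $W$ is constant.

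\section{Equilibrium funding and auditing}\label{sec:equilibrium}

\subsection{Cutoffs and strategies}

Without audits, $v$ would equal $\uv=\max\{0,n\}$. This function has a
kink at $z_*=(b-k)/k$, where $p=k/b$. With $z_H=(1-p_H)/p_H$, define
\begin{equation}
 \bar s(z)=\min\{p_H(z-z_H),\ \rho(1+z)\}.
 \label{eq:sbar}
\end{equation}
The first branch applies for $z\leq z_*$ and the second for $z\geq z_*$.
We have $\bar s<z$, and $f=\uv$ exactly when $s=\bar s$. Thus $\bar s$
describes the diversion at which an audited advance is as good, in
current payoff, as the best alternative.

The equilibrium is determined by one number. Let
$\varphi(w)=e^{-w^2/\theta}$. For $J\in(0,\rho^2/4]$, let $w_1$ be the
smaller root of $w(\rho-w)=J$ and $w_2$ the larger root of
$w(p_H-w)=J$. Choose $J$ to solve
\begin{equation}
 \Psi(J):=\int_{w_1}^{w_2}\left(\frac J{w^2}-1\right)\varphi(w)\,dw=0.
 \label{eq:J}
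\end{equation}
Define $K$ and the function $Z$ on $[w_1,w_2]$ by
\begin{align}
 \frac1K&=\frac{p_H}{\rho}\varphi(w_1)-\varphi(w_2)
          -\frac{p_H}{\theta}\int_{w_1}^{w_2}\varphi,\notag\\
 Z(w)&=\frac{K\varphi(w_1)}{\rho}-1-\frac K\theta\int_{w_1}^{w}\varphi.
 \label{eq:KZ}
\end{align}
The four cutoffs are $z_1=Z(w_1)$, $z_2=Z(w_2)$, and the solutions of
\begin{equation}
 1+z_L=(1+z_1)e^{\rho w_1/\theta},\qquad
 z_T-z_H=(z_2-z_H)e^{-p_H(1-w_2)/\theta}.
 \label{eq:outer}
\end{equation}
Write $p_L,p_1,p_2,p_T$ for the corresponding beliefs. The agency's
value and the strategies are
\begin{equation}
\renewcommand{\arraystretch}{1.9}
\begin{array}{l|c|c|c|c}
 \text{Belief}&W&\pi_A&\pi_N&s=z\alpha\\ \hline
 p\leq p_L&0&0&0&z\\
 p_L<p\leq p_1&\dfrac\theta\rho\log\dfrac p{p_L}&\dfrac{2W}{\rho}&0&\bar s\\
 p_1<p<p_2&Z^{-1}(z)&1&0&K\varphi(W)\\
 p_2\leq p<p_T&1-\dfrac\theta{p_H}\log\dfrac{z-z_H}{z_T-z_H}
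   &\dfrac{1-W}{1-p_H/2}&1-\pi_A&\bar s\\
 p\geq p_T&1&0&1&z
\end{array}
\label{eq:policy}
\end{equation}
The administrator's value is given in \eqref{eq:ell} below. It exceeds
the value without audits exactly on $(p_1,p_2)$.

\begin{theorem}\label{thm:eq}
Under \eqref{eq:domain}, equation \eqref{eq:J} has a unique solution,
and
\begin{equation}
 0<p_L<p_1<\frac kb<p_2<p_T<p_H,\qquad
 \frac\rho2-\frac{2\theta}{\rho}\leq w_1<\frac\rho2.
 \label{eq:ordering}
\end{equation}
The strategies \eqref{eq:policy} form a stationary equilibrium. Every
stationary equilibrium has the same values, and has the same strategies
at almost every belief.
\end{theorem}

Appendix~\ref{app:eq} verifies the construction and
Appendix~\ref{app:unique} proves uniqueness. Figure~\ref{fig:policy}
shows the five regions. We call $(p_L,p_1)$ the rationing region and
$p_T$ the tenure threshold.

\begin{figure}[t]
\centering
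\begin{tikzpicture}[font=\small]
\draw[->] (0,0)--(13.2,0) node[right] {$p$};
\draw (0,0)--(0,2.6);
\node[left] at (0,0) {$0$};
\node[left] at (0,2.2) {$1$};
\foreach \x/\l in {2/p_L,5/p_1,7.8/p_2,10.6/p_T}
 {\draw[gray,dotted] (\x,0)--(\x,3.3); \node[below] at (\x,0) {$\l$};}
\draw (11.5,-0.06)--(11.5,0.06);
\node[below] at (11.5,0) {$p_H$};
\draw[very thick] (0,0)--(2,0) .. controls (2.6,1.1) and (3.6,1.7) .. (5,2);
\draw[very thick] (5,2.2)--(13,2.2);
\draw[thick,dashed] (7.8,1.2) .. controls (9.2,1) and (10.1,0.7) .. (10.6,0);
\foreach \x/\l in {1/{No\\funding},3.5/{Rationed\\funding},
 6.4/{Full\\auditing},9.2/{Partial\\auditing},11.9/{No\\auditing}}
 \node[align=center,font=\footnotesize] at (\x,2.95) {\l};
\end{tikzpicture}
\caption{Equilibrium funding, drawn schematically. The solid line is the
funded share. Below $p_2$ all funding is audited. Between $p_2$ and
$p_T$ the dashed line is the audited share.}
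\label{fig:policy}
\end{figure}

\subsection{Why funding does not end at a cutoff}

Let $\cL u=s^2u''/(2\theta)$. On the audited set, the values satisfy
\begin{align}
 W&=\pi_N+\pi_A\Big[\max_{a\in[0,1]}a\,(1+sW'/\theta)+\cL W\Big],
 \label{eq:HJBW}\\
 v&=\max\{0,\ n,\ f+\cL v\}.
 \label{eq:HJBv}
\end{align}
Where the agency diverts only part of its audited advances, it must be
indifferent. Equation \eqref{eq:HJBW} then reduces to
\begin{equation}
 W'=-\frac\theta s,\qquad W=\pi_N+\pi_A\frac{s'}2.
 \label{eq:indiff}
\end{equation}
In the rationing region the administrator is indifferent as well, so
$s=\rho(1+z)$ and $W=\pi_A\rho/2$. The agency's value is one half of the
break-even diversion on its current funding.

The factor one half comes from Bayes' rule. If the agency diverts $a$
when $\alpha$ is expected, $\log z$ has drift
$\lambda^2\pi_A\alpha(a-\alpha/2)$. Any rate below half the expected one
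improves reputation on average, and does so quickly when audits are
precise. Now suppose that funding were full down to some belief and
zero below it. Stopping requires $\alpha\geq\rho$ near that belief. An
agency slightly above it could then divert at a substantial rate with
little risk of exclusion, whereas an agency slightly below it would get
nothing. Such a steep reward is incompatible with the first equation in
\eqref{eq:indiff}, which allows $W$ to change by at most $\theta/\rho$
per unit of log odds. Rationing supplies the required gentle slope.

\begin{proposition}\label{prop:bound}
Under \eqref{eq:domain}, at every belief,
\[
 W(p)\geq\frac\rho2-\frac\theta\rho\left(2+\log\frac1p\right).
\]
\end{proposition}

\begin{proof}
By \eqref{eq:policy}, $W\geq w_1$ for $p\geq p_1$, and
$W\geq w_1-(\theta/\rho)\log(p_1/p)$ for $p<p_1$. Apply
\eqref{eq:ordering}.
\end{proof}

In the example following \eqref{eq:domain}, $\rho=0.6$ and
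$\theta=1/320$. A strategic agency that is given one chance in a million
of being committed still diverts more than a fifth of the full
discounted budget.

\section{Learning and long-run implementation}\label{sec:longrun}

Fix a prior $x\in(p_L,p_T)$, and let $T$ be the first time at which the
belief reaches $p_L$ or $p_T$. Let $G(x)$ be the expected long-run
average of implemented spending, averaged over types.

\begin{theorem}\label{thm:longrun}
Under \eqref{eq:domain}, $T$ has finite mean under either type, and
there are no audits after $T$. Moreover,
\begin{equation}
 \PP_x(p_\infty=p_T)=\frac{x-p_L}{p_T-p_L},\qquad
 G(x)=x-p_L\,\frac{p_T-x}{p_T-p_L}.
 \label{eq:G}
\end{equation}
\end{theorem}

\begin{proof}
Under $H$, the odds are a driftless diffusion with variance rate
$\lambda^2s^2\pi_A$. Let $\Delta(z)$ be the distance from $z$ to the
nearer end of $(z_T,z_L)$. The Green function of this interval is at
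most $2\Delta$, so $\E_HT\leq\int2\Delta/(\lambda^2s^2\pi_A)\,dz$. By
\eqref{eq:policy}, both $s$ and $\pi_A/\Delta$ are bounded away from
zero, and the integral is finite. The law under $O$ has bounded density
$z_t/z_0$, so $\E_OT$ is finite too. The martingale property of $p_t$
gives the first formula. After $T$, projects are implemented only by a
committed agency with tenure. Hence $G=p_T\,\PP_x(p_\infty=p_T)$.
\end{proof}

The permanent auditing found under exact verification therefore
disappears. A strategic agency is eventually either excluded or left to
divert every advance. Reputation never reaches $p_H$, and uncertainty
about type persists because the administrator stops buying information.
This is why the impermanence theorem of \citet{CMS2004}, which requires
actions to be statistically identified, does not apply.

Exclusion is slow. In the rationing region $\alpha=\rho/(1-p)$, and
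It\^o's formula shows that the funded share has drift
\begin{equation}
 r\pi_A\quad\text{under }H,\qquad
 -r\pi_A\frac{1+p}{1-p}\quad\text{under }O.
 \label{eq:taper}
\end{equation}
Precision does not appear in these expressions. At low reputations, a
strategic agency's funding decays at roughly the discount rate. Better
audits make the belief fall faster, but funding becomes correspondingly
less sensitive to the belief.

\section{Audit precision, audit cost, and diversion}\label{sec:policy}

\subsection{Precise audits and patient players}

Let $F(p)$ be expected discounted funding as a share of the full budget,
averaged over types. Expected diversion is $(1-p)W(p)$, so discounted
implemented spending is $I(p)=F(p)-(1-p)W(p)$. The limit $\theta\to0$
covers both increasing precision and increasing patience.

\begin{theorem}\label{thm:limit}
Fix $b,k,c$ and a prior $x\in(0,p_H)$. As $\theta\to0$, the stationary
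equilibrium has the following limits.
\begin{enumerate}[label=(\roman*)]
\item The cutoffs satisfy $p_2,p_T\to p_H$, $p_1\to0$, and
$\theta\log p_L\to-\rho^2/2$.
\item Values and funding satisfy
\[
 W(x)\to\frac{b-k-c}{2b},\qquad
 V(x)\to\frac{x}{p_H}(b-k-c),\qquad
 F(x)\to\frac12\left(1+\frac{x}{p_H}\right).
\]
\item The probability that the belief falls to $p_1$ tends to $1-x/p_H$.
Discounted funding from that date satisfies $F(p_1)\to1/2$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:limit}. Table~\ref{tab:compare}
compares these limits with the patient limit of the equilibrium in
\citet{AL2026a}. The administrator obtains the same value and exposes
the same fraction of agencies. What differs is the treatment of those
agencies. With noise, they receive half of the discounted budget and
divert the fraction $\rho$ of what they receive. The administrator
breaks even on these advances, so its value does not reveal them.

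\begin{table}[t]
\centering
\begin{tabular}{lcc}
\toprule
&Exact verification&Brownian noise\\
\midrule
Administrator's value&$b\rho x/p_H$&$b\rho x/p_H$\\
Probability of exposure&$1-x/p_H$&$1-x/p_H$\\
Discounted funding after exposure&$0$&$1/2$\\
Strategic agency's value&$0$&$\rho/2$\\
Long-run implemented spending&$x/p_H$&$x$\\
\bottomrule
\end{tabular}
\caption{Patient limits at a prior $x<p_H$, with a unit budget and
discounted average payoffs. Exposure means verified diversion in the
first column and a fall of the belief to $p_1$ in the second.}
\label{tab:compare}
\end{table}

\subsection{Why cheaper auditing increases diversion}

\begin{theorem}\label{thm:policy}
Fix $b$, $k$, audit costs $0<c'<c<b-k$, and a prior $x\in(0,1-c/b)$. For
all sufficiently small $\theta$, reducing the cost from $c$ to $c'$
\begin{enumerate}[label=(\roman*)]
\item raises the administrator's value $V(x)$;
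\item raises the amount diverted, $(1-x)W(x)$;
\item lowers funding $F(x)$ and discounted implemented spending $I(x)$;
\item raises long-run implemented spending $G(x)$.
\end{enumerate}
\end{theorem}

\begin{proof}
The reduction raises $\rho$ and $p_H$. The limit of $V(x)$ equals
$x(b-k/p_H)$, so (i)--(iii) hold strictly for the limits in
Theorem~\ref{thm:limit}. By \eqref{eq:G} and
Theorem~\ref{thm:limit}(i), $\theta\log(x-G(x))\to-\rho^2/2$. This gives
(iv).
\end{proof}

The fall in funding is the selection effect identified by
\citet{AL2026a}: a higher trust threshold is reached less often. The
rise in diversion has a different source. Cheaper audits make it
profitable to tolerate more theft from a discredited agency, which
weakens the worst treatment that the administrator will impose. Because
the agency can move its reputation quickly, its value is nearly the same
at all fixed beliefs below $p_H$. The gain therefore passes to strategic
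agencies in good standing as well.

The long-run effect has the opposite sign from the one under exact
verification. Strategic agencies now implement nothing in the long run,
so only the mistaken exclusion of committed agencies matters. Cheaper
audits make this error less likely. The effect is exponentially small in
$1/\theta$, whereas those in (i)--(iii) do not vanish.

\section{Discussion and conclusion}\label{sec:discussion}

The agency's rent requires both noise and discretion. If the
administrator can commit to a simple rule with two cutoffs, the rent can
be eliminated in the limit.

\begin{proposition}\label{prop:commit}
Fix $0<p'<x<p''<1$. Suppose the administrator commits to no funding at
or below $p'$, full auditing on $(p',p'')$, and unaudited funding at or
above $p''$. For small $\theta$, the agency has a regular stationary
strategy that is optimal given the beliefs it generates. As
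$\theta\to0$, these strategies give $W(x)\to0$ and
$\liminf V(x)\geq(b-k-c)(x-p')/(p''-p')$.
\end{proposition}

The proof is in Appendix~\ref{app:limit}. For $x<p_H$ and $p''$ close to
$x$, the bound exceeds the equilibrium value. The administrator would
gain from refusing advances that are profitable when they fall due.

The failure of cutoff rules is not special to Brownian noise. Consider
the discrete-time game of \citet{AL2026a}, with a unit advance, discount
factor $\beta$, and inspection probability $\tau$ under audited funding.
Let an inspection misreport the action with probability
$\varepsilon\in(0,1/2)$. As in their paper, a stationary equilibrium is
a perfect Bayesian equilibrium in which the administrator conditions on
the posterior, and the agency on the posterior and the current choice.
Express values as discounted averages, and put
$\vartheta=(1-\beta)/(\beta\tau)$. A policy has a \emph{funding cutoff}
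if it funds with probability one above some interior belief and with
probability zero below it.

\begin{proposition}\label{prop:discrete}
For each $\varepsilon\in(0,1/2)$ there is a constant $C>0$, depending
only on $b,k,c,\varepsilon$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $\vartheta<1/C$, no stationary equilibrium of the discrete-time
game has a funding cutoff.
\item In any stationary equilibrium in which $V$ and $W$ are
nondecreasing in $p$,
\[
 W(p)\geq\frac{\rho\,\varepsilon(1-\varepsilon)}{32}
          -C\vartheta\left(1+\log\frac1p\right)
 \quad\text{for all }p\in(0,1).
\]
\end{enumerate}
\end{enumerate}
\end{proposition}

Appendix~\ref{app:discrete} gives the proof. The proposition fixes the
error probability and lets the players become patient. It does not
describe the limit $\varepsilon\to0$ at fixed $\beta$, which is a
different experiment from $\lambda\to\infty$ in \eqref{eq:signal}. Nor
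does it show that equilibria with monotone values exist.

Our uniqueness result has its own limits. It concerns regular stationary
strategies, a common discount rate, and parameters satisfying
\eqref{eq:domain}. We do not characterize equilibria in which the
administrator is punished for past leniency. Within these limits, the
model shows that an administrator's value can be a poor guide to the
integrity of a grant program. Precise audits can tell it whom to
distrust while a substantial share of the budget continues to be
diverted, and making them cheaper increases that share.

\appendix
\section{Equilibrium verification}\label{app:eq}

It is convenient to replace $v$ by $\ell=\rho(1+z)-v/b$. Then
\begin{equation}
 v-\uv=b(\bar s-\ell),\qquad v-f-\cL v=b(s+\cL\ell-\ell).
 \label{eq:convert}
\end{equation}

\subsection{The scalar equation and the cutoffs}

Differentiating $w_1+J/w_1=\rho$ and $w_2+J/w_2=p_H$ gives
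$(J/w_i^2-1)\,dw_i/dJ=1/w_i$. Hence, for $J<\rho^2/4$,
\[
 \frac{d\Psi}{dJ}=\int_{w_1}^{w_2}\frac{\varphi}{w^2}
 +\frac{\varphi(w_2)}{w_2}-\frac{\varphi(w_1)}{w_1}
 =-\frac2\theta\int_{w_1}^{w_2}\varphi<0.
\]
At $J=\rho^2/4$ we have $w_1^2=J$, so $\Psi<0$. Next take the $J$ for
which $w_1=\rho/2-2\theta/\rho$. By \eqref{eq:domain}, $w_1\geq\rho/4$,
and so $J-w_1^2=4\theta w_1/\rho\geq\theta$. Give $w\in[w_1,w_2]$ a
density proportional to $\varphi$. The density of $u=w^2-w_1^2$ is
$e^{-u/\theta}$ times a nonincreasing function, so $\E u\leq\theta$ and
$\E w^2\leq J$. Jensen's inequality gives $\E[J/w^2]\geq1$, that is,
$\Psi\geq0$. Thus \eqref{eq:J} has exactly one solution, and $w_1$
satisfies \eqref{eq:ordering}.

At this solution, define
\[
 \Gamma(w)=\int_{w_1}^w\left(\frac J{u^2}-1\right)\varphi(u)\,du,\qquad
 y(w)=w+\frac Jw+\frac{\Gamma(w)}{\varphi(w)}.
\]
The function $\Gamma$ first rises and then falls, and it vanishes at
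both ends. It is therefore positive on $(w_1,w_2)$. Differentiation gives
\begin{equation}
 \frac{dy}{dw}=\frac{2w\Gamma}{\theta\varphi},\qquad
 \frac d{dw}\left(\varphi-\frac{w\Gamma}\theta\right)=-\frac{y\varphi}{\theta}.
 \label{eq:ydiff}
\end{equation}
Thus $y$ rises from $\rho$ to $p_H$. Integrating the second identity
yields $\varphi(w_1)-\varphi(w_2)>(\rho/\theta)\int_{w_1}^{w_2}\varphi$.
It follows that $1/K>(p_H/\rho-1)\varphi(w_2)>0$, and $Z$ is strictly
decreasing.

Define the administrator's value by
\begin{equation}
 \ell(Z(w))=K\left(\varphi(w)-\frac{w\Gamma(w)}{\theta}\right)
 \ \text{ for }w\in[w_1,w_2],\qquad
 \ell=\bar s\ \text{ outside }[z_2,z_1].
 \label{eq:ell}
\end{equation}
Since $dZ/dw=-K\varphi/\theta$, \eqref{eq:ydiff} gives, on $(z_2,z_1)$,
\begin{equation}
 \ell'=y,\qquad \cL\ell=-\frac{Kw\Gamma}{\theta}=\ell-s<0.
 \label{eq:core}
\end{equation}
By \eqref{eq:KZ}, $\ell(z_1)=K\varphi(w_1)=\rho(1+z_1)$ and
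$\ell(z_2)=K\varphi(w_2)=p_H(z_2-z_H)$. In particular $z_2>z_H$. On
$[z_2,z_1]$, the function $\ell$ is strictly concave and is tangent to
the two lines in \eqref{eq:sbar} at the two ends. These lines therefore
cross strictly between $z_2$ and $z_1$. Together with \eqref{eq:outer},
this proves the ordering of the cutoffs. It also shows that $\ell$ is
continuously differentiable and concave on $(0,\infty)$, with
$\ell\leq\bar s$.

\subsection{Diversion under audit is partial}

We must check that $\alpha\leq1$. The next lemma is stated so that it
also applies to an arbitrary equilibrium.

\begin{lemma}\label{lem:partial}
Assume \eqref{eq:domain}, and let $\theta c/b\leq z_2<z_1$. On
$(z_2,z_1)$, let $W$ be nonincreasing and $C^1$, let $s$ be positive and
locally Lipschitz, and let $\ell$ be $C^2$. Interpret values at the ends
as limits, and suppose that
\begin{enumerate}[label=(\roman*)]
\item $-W'\leq\theta/s$, and $s'=2W$ wherever $s<z$;
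\item $W(z_1)\leq\rho/2$, and either $W(z_2)=1$ or $s(z_2)<z_2$;
\item $\ell=s+\cL\ell$ and $\ell\leq\min\{s,\bar s\}$, and $\ell$ is
tangent to $p_H(z-z_H)$ at $z_2$ and to $\rho(1+z)$ at $z_1$.
\end{enumerate}
Then $s<z$ on $(z_2,z_1)$.
\end{lemma}

\begin{proof}
Tangency gives $-\int_{z_2}^{z_1}z\ell''\,dz=\rho+1-p_H=1-k/b$. Since
$-\ell''=2\theta(s-\ell)/s^2$, condition (i) implies
\begin{equation}
 \int_{z_2}^{z_1}z\left(1-\frac\ell s\right)(-2W')\,dz<1,
 \label{eq:moment}
\end{equation}
with a nonnegative integrand.

Suppose $s\geq z$ at some point. Wherever $z-s$ is positive, its
derivative is $1-2W$. The inequality $s\geq z$ therefore persists as we
move right while $W\geq1/2$, and as we move left while $W\leq1/2$. By
(ii), we reach an interior point $\hat z$ with $W(\hat z)=1/2$ and
$s(\hat z)\geq\hat z$.

To the right of $\hat z$ we have $s\geq2Wz$. Indeed, wherever $s-2Wz$ is
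negative we have $s<z$, so its derivative is $-2W'z\geq0$. It follows
that $-(W^2)'\leq2W\theta/s\leq\theta/z$, and hence
\[
 z\geq\hat z\exp\{(1/4-W(z)^2)/\theta\}.
\]
Consider the interval on which $\rho+\eta\leq2W\leq\rho+2\eta=1-\eta$.
There $1/4-W^2\geq\eta/3$, so \eqref{eq:domain} gives $z\geq2/\eta^2$.
Also
\[
 z\left(1-\frac\ell s\right)\geq z-\frac{\rho(1+z)}{\rho+\eta}
 \geq\eta z-1\geq\frac2\eta-1.
\]
This interval contributes at least $2-\eta$ to \eqref{eq:moment}, a
contradiction.
\end{proof}

The constructed functions satisfy $W'=-\theta/s$ and $s'=2W$ on
$(z_2,z_1)$. They also satisfy $s(z_2)=\bar s(z_2)<z_2$ and
$z_2>z_H>\theta c/b$. The lemma applies, so \eqref{eq:policy} defines a
feasible profile. It is regular, with $\cA=(z_T,z_L)$.

\subsection{Optimality}

On $\cA$, the function $s$ is positive and Lipschitz, and both equations
in \eqref{eq:indiff} hold in each of the three regions. Thus $W$ has a
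Lipschitz derivative on $\cA$ and satisfies \eqref{eq:HJBW}, with every
$a$ attaining the maximum. The boundary values $W(z_T)=1$ and $W(z_L)=0$
are the payoffs after absorption. It\^o's formula up to the exit time
shows that every strategy of type $O$ yields $W$. Outside $\cA$, the
response $\alpha=1$ is the required one.

For the administrator, \eqref{eq:convert} and \eqref{eq:core} give
$v\geq\uv$, with equality outside $(z_2,z_1)$. They also give
$v=f+\cL v$ on $\cA$ and $v-f-\cL v=b(z-\bar s)>0$ elsewhere. Hence
\eqref{eq:HJBv} holds, and the policy uses only maximizing choices.
Under any history-dependent policy, It\^o's formula shows that
\[
 e^{-rt}v(z_t)+\int_0^tre^{-ru}\{\pi_Nn(z_u)+\pi_Af(z_u)\}\,du
\]
is a supermartingale under $H$. It is a martingale under the prescribed
policy. Here $v$ and $v'$ are bounded, $z_t$ is square integrable, and
the flows are bounded by a multiple of $1+z_t$, whose mean is constant.
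Letting $t\to\infty$ proves optimality.

\section{Uniqueness}\label{app:unique}

Fix an arbitrary stationary equilibrium. In this appendix, $z_1$, $z_2$,
$w_1$, and the other constants refer to that equilibrium. Its values
satisfy $0\leq W\leq1$ and $\uv\leq v\leq(b-k)(1+z)$.

\subsection{Necessary conditions}

\begin{lemma}\label{lem:necessary}
After changing $\alpha$ on a null set, the following statements hold.
\begin{enumerate}[label=(\roman*)]
\item On $\cA$, $W'$ is locally Lipschitz, \eqref{eq:HJBW} holds almost
everywhere, and $s=\min\{z,\theta/(-W')^+\}$, where $\theta/0=\infty$.
\item The function $v$ is $C^1$, $v(z_*)>0$, and $v=\uv$ outside $\cA$.
On $\cA$, $v=f+\cL v$. Almost everywhere on $\cA$, and everywhere
outside it, $\pi_0=0$ if $v>0$ and $\pi_N=0$ if $v>n$.
\item The function $W$ is continuous. Outside $\cA$, it equals one to
the left of $z_*$ and zero to the right.
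\end{enumerate}
\end{lemma}

\begin{proof}
On a compact subinterval of $\cA$, the belief is a nondegenerate
diffusion with bounded measurable coefficients. The linear equations
\begin{equation}
 W=\pi_N+\pi_A[\alpha(1+sW'/\theta)+\cL W],\qquad
 v=\pi_Nn+\pi_A(f+\cL v)
 \label{eq:linear}
\end{equation}
have solutions with Lipschitz derivatives that match the equilibrium
values at the ends. It\^o's formula, which applies to such functions,
and the strong Markov property identify them with the equilibrium
values. Thus \eqref{eq:linear} holds almost everywhere on $\cA$.

(i) Suppose $\alpha$ fails to maximize $a(1+sW'/\theta)$ on a subset of
positive measure of such an interval. The diffusion spends positive
expected time in that subset, so using a maximizer until exit is a
profitable deviation. Hence \eqref{eq:HJBW} holds. As $\alpha>0$, we
obtain $1+sW'/\theta\geq0$, with equality if $\alpha<1$. This is the
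formula for $s$. Null sets of beliefs receive no audited funding under
any policy, so we may impose the formula everywhere on $\cA$.

(ii) Take any subinterval of a fixed compact interval in $(0,\infty)$.
The administrator can audit fully until the belief leaves it and then
return to its policy. The payoff $u$ solves $u=f+\cL u$ and satisfies
$u\leq v$, with equality at the ends. Moreover
$u''=2\theta(u-f)/s^2\leq M$ for a constant $M$ independent of the
subinterval. Hence $v-Mz^2/2$ lies above its chords and is concave.

Outside $\cA$ the belief is constant, so $v=\pi_Nn\leq\uv$. Thus $v=\uv$
there, and the shares are as stated. At such a point, $v$ has one-sided
derivatives with $v'_-\geq v'_+$, and it touches the convex function
$\uv$ from above. Both functions must be differentiable at that point.
It follows that $v$ is differentiable everywhere, and concavity of
$v-Mz^2/2$ makes it $C^1$. Since $\uv$ has a kink at $z_*$, we have
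$v(z_*)>0$.

Applying the same deviation on shrinking intervals around Lebesgue
points gives $v\geq f+\cL v$ almost everywhere on $\cA$. By
\eqref{eq:linear}, $v$ is an average of $0$, $n$, and $f+\cL v$, none of
which exceeds $v$. Each term with positive weight therefore equals $v$.
Since $s$ is continuous on $\cA$, $v$ is $C^2$ there and $v=f+\cL v$
holds at every point of $\cA$.

(iii) The values outside $\cA$ follow from (ii). Let $\hat z>z_*$ lie
outside $\cA$, and take a short interval with one end at $\hat z$. No
unaudited advances are made while the belief is in this interval. Thus
$W(z)$ is at most $r$ times expected cumulative audited funding before
exit, plus the probability of exit at the far end. With time measured by
cumulative audited funding, the belief is a possibly stopped diffusion
with bounded drift and with variance bounded above and away from zero.
Both terms therefore vanish as $z\to\hat z$. If $\hat z<z_*$, no funding
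is withheld nearby, and the same argument applies to $1-W$.
\end{proof}

In particular, \eqref{eq:indiff} holds almost everywhere on
$\cA\cap\{s<z\}$. On $\{v>\uv\}$ we have $\pi_A=1$ almost everywhere,
and so
\begin{equation}
 s'=2W\ \text{ where }s<z,\qquad
 (z^2W')'=2\theta(W-1)\leq0\ \text{ a.e.\ where }s=z.
 \label{eq:two}
\end{equation}
Near any zero of $W'$ we have $s=z$. Consequently, within an interval on
which $v>\uv$, once $W'$ is negative it remains negative, and once it is
nonpositive it remains nonpositive.

\subsection{The funding regions}

\begin{lemma}\label{lem:shape}
There are cutoffs $0<z_T\leq z_2<z_*<z_1\leq z_L<\infty$ such that
$\{v>\uv\}=(z_2,z_1)$ and $\cA=(z_T,z_L)$. On $\cA$, $\ell\leq s$ and $W$
is nonincreasing. Outside $(z_2,z_1)$, the value $W$ and, almost
everywhere, the strategies have the form \eqref{eq:policy}. With
$w_i=W(z_i)$,
\begin{equation}
 \begin{aligned}
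 &w_1=0,&&\text{or}\quad 0<w_1\leq\rho/2\ \text{ and }\ s(z_1)=\ell(z_1);\\
 &w_2=1,&&\text{or}\quad p_H/2\leq w_2<1\ \text{ and }\ s(z_2)=\ell(z_2).
 \end{aligned}
 \label{eq:alternatives}
\end{equation}
\end{lemma}

\begin{proof}
\emph{Step 1: $\ell\leq s$ on $\cA$.} Suppose $s<\ell$ on a maximal open
subinterval $Q$ of $\cA$. Then $\ell''=2\theta(\ell-s)/s^2>0$ on $Q$.
Wherever $\ell=\bar s$, the two functions are tangent and $\bar s$ is
locally affine. Strict convexity and $\ell\leq\bar s$ therefore rule out
such a point in the closure of $Q$. Hence any end of $Q$ in $(0,\infty)$
belongs to $\cA$ and satisfies $s=\ell$.

On $Q$ we have $s<\ell<\bar s<z$, so \eqref{eq:two} gives $s''=2W'<0$.
The function $s-\ell$ is concave and negative, and cannot vanish at both
ends. Since $\bar s>0$ on $Q$, the left end is at least $z_H$. Thus $Q$
is unbounded. But $W'<-\theta/z$ on $Q$, which contradicts $W\geq0$. This
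proves the claim, and shows that $v''\geq0$ on $\cA$.

\emph{Step 2: $\{v>\uv\}$ is an interval $(z_2,z_1)$.} Suppose the set
contains all small $z$. There $v-f\geq n-b\rho(1+z)\geq c/2$, so
$v''\geq\theta c/z^2$. This makes $v$ unbounded near zero, which is
impossible.

Suppose it contains all large $z$. Convexity and linear growth give
$\int^\infty v''<\infty$. Where $s=z$, we have
$v''\geq2\theta\{(k+c)z-b\rho\}/z^2$. Thus the part of the half-line
with $s=z$ has finite measure under $dz/z$, and the part with $s<z$ has
infinite measure. On the latter part $W'<-\theta/z$. By the observation
after \eqref{eq:two}, $W'$ is eventually negative everywhere. Hence
$W\to-\infty$, which is also impossible.

Every component of $\{v>\uv\}$ therefore has both ends in $(0,\infty)$.
On a component not containing $z_*$, the function $v-\uv$ would be
convex, positive, and zero at both ends. Only the component containing
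$z_*$ remains.

\emph{Step 3: the outer regions.} On $\cA\setminus[z_2,z_1]$, the
function $\ell=\bar s$ is locally affine, so $s=\bar s<z$. By
\eqref{eq:indiff}, $W'=-\theta/\bar s<0$ there. Almost everywhere,
$W=\pi_A\rho/2$ on the right and $W=1-\pi_A(1-p_H/2)$ on the left.

A component of $\cA$ to the right of $z_1$ would begin with $W=0$, and
one to the left of $z_2$ would end with $W=1$. Neither is compatible
with $W'<0$ and $0\leq W\leq1$. So $\cA$ is a single interval. Its ends
satisfy $z_T>0$ and $z_L<\infty$, because $s=\bar s$ must be positive
and $\int^\infty dz/\bar s$ diverges. Integrating $W'$ gives the formulas
in \eqref{eq:policy}. The alternatives \eqref{eq:alternatives}
correspond to $z_i\notin\cA$ and $z_i\in\cA$. Finally, either $W(z_2)=1$
or $W'(z_2)<0$. In both cases $W'\leq0$ at points arbitrarily close to
$z_2$ on its right, and hence throughout $(z_2,z_1)$.
\end{proof}

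\subsection{Completion of the proof of Theorem~\ref{thm:eq}}

We first show that $z_2\geq\theta c/b$. This is clear if $z_2\geq z_H$.
Otherwise, on $(z_2,z_H)$ we have $\ell\leq\bar s<0<s\leq z$, so
\[
 -\ell''\geq\frac{2\theta(s-\bar s)}{s^2}
 \geq\frac{2\theta(z-\bar s)}{z^2}\geq\frac{2\theta c}{bz^2}.
\]
Over $(z_2,z_1)$, the slope of the concave function $\ell$ falls by
$p_H-\rho=k/b$. Hence $1/z_2\leq1/z_H+k/(2\theta c)\leq b/(\theta c)$,
using $\theta\leq1/2$.

Lemmas~\ref{lem:necessary} and~\ref{lem:shape} supply the other
hypotheses of Lemma~\ref{lem:partial}. Thus $s<z$ on $(z_2,z_1)$, where
$W'=-\theta/s$ and $s'=2W$. It follows that $s=K\varphi(W)$ for some
$K>0$. Use $w=W$ as the independent variable, and put $y=\ell'$ and
$\chi=1-\ell/s\geq0$. The equation $\ell=s+\cL\ell$ gives
\[
 \frac{dy}{dw}=2\chi,\qquad \theta\frac{d\chi}{dw}=y-2w+2w\chi.
\]
Consequently
\begin{equation}
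 J:=w(y-w)-\theta\chi\ \text{ is constant},\qquad
 \frac d{dw}\{\varphi\,(y-w)\}=-\left(1+\frac{2J}\theta\right)\varphi.
 \label{eq:integrals}
\end{equation}
Tangency requires $y(w_1)=\rho$ and $y(w_2)=p_H$.

Suppose $w_1=0$, so that funding ends at a cutoff. Then $J\leq0$, and
\eqref{eq:integrals} gives
\[
 \varphi(w_2)(p_H-w_2)\geq\rho-\int_0^\infty\varphi
 =\rho-\frac{\sqrt{\pi\theta}}2>0.
\]
Hence $w_2<p_H$. By \eqref{eq:alternatives}, $\chi(w_2)=0$, so
$J=w_2(p_H-w_2)>0$. This is a contradiction.

Therefore $0<w_1\leq\rho/2$, $\chi(w_1)=0$, and $J=w_1(\rho-w_1)>0$.
Since $w_2(p_H-w_2)\geq J$, we have $w_2<1$. Then $\chi(w_2)=0$ and
$w_2\geq p_H/2$, so $w_1$ and $w_2$ are the roots used in \eqref{eq:J}.
Integrating the second identity in \eqref{eq:integrals} gives
\[
 J\left\{\frac{\varphi(w_1)}{w_1}-\frac{\varphi(w_2)}{w_2}\right\}
 =\left(1+\frac{2J}{\theta}\right)\int_{w_1}^{w_2}\varphi.
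\]
The expression in braces equals
$\int_{w_1}^{w_2}(w^{-2}+2/\theta)\varphi$, so $\Psi(J)=0$. This
determines $J$, $w_1$, and $w_2$. The conditions $s=\bar s$ at $z_1$ and
$z_2$ give \eqref{eq:KZ}, and continuity of $W$ gives \eqref{eq:outer}.
The equilibrium is the one constructed in Appendix~\ref{app:eq}.

\section{Limits and commitment}\label{app:limit}

\subsection{Proof of Theorem~\ref{thm:limit}}

Take $\theta\leq(p_H^2-\rho^2)/4$, so that $w_2^2-w_1^2\geq\theta$. By
\eqref{eq:moment}, $s<z$, \eqref{eq:core}, and integration by parts,
\[
 1>\frac{2K}\theta\int_{w_1}^{w_2}w\Gamma\,dw
  =\frac K\theta\int_{w_1}^{w_2}(w^2-J)\varphi\,dw
  =\frac K\theta\int_{w_1}^{w_2}\frac{(w^2-J)^2}{w^2}\varphi\,dw.
\]
The last equality adds $J\Psi(J)=0$ to the integral. Substitute
$u=w^2-w_1^2$ and retain only $u\in[0,\theta]$. On this range
$\varphi\geq\varphi(w_1)/e$ and $w<1$. Also
$\int_0^\theta(u-u_0)^2du\geq\theta^3/12$ for any $u_0$. Therefore
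\begin{equation}
 \frac\rho{p_1}=K\varphi(w_1)\leq\frac{24e}{\theta^2}.
 \label{eq:poly}
\end{equation}
It follows that $\theta\log p_1\to0$. Since $w_1\to\rho/2$,
\eqref{eq:outer} gives $\theta\log p_L\to-\rho^2/2$. Moreover,
\[
 p_H(z_2-z_H)=K\varphi(w_2)
 \leq\frac{24e}{\theta^2}\exp\left(-\frac{p_H^2-\rho^2}{4\theta}\right)\to0,
\]
so $p_2$ and $p_T$ tend to $p_H$, and $s(z_2)\to0$.

Fix $z>z_H$, so that eventually $z>z_2$. If $z\geq z_1$, then
$W(z)\leq w_1$. If $z\leq z_1$, then
\begin{equation}
 s(z)=s(z_2)+\int_{z_2}^z2W\geq2w_1(z-z_2),
 \label{eq:sint}
\end{equation}
which is bounded away from zero. By \eqref{eq:poly},
$W(z)^2-w_1^2=\theta\log\{K\varphi(w_1)/s(z)\}$ then tends to zero.
Together with Proposition~\ref{prop:bound}, this proves $W(z)\to\rho/2$.

If $z_1$ were bounded along a sequence, \eqref{eq:sint} and bounded
convergence would give $s(z_1)=\rho(z_1-z_H)+o(1)$. This contradicts
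$s(z_1)=\rho(1+z_1)$. Thus $p_1\to0$, and \eqref{eq:sint} gives
$s(z)\to\rho(z-z_H)$. Since $\ell(z_H)=0$ and $\ell'\geq\rho$, we have
$\rho(z-z_H)\leq\ell(z)\leq s(z)$. Hence $v(z)\to b\rho(1+z_H)=b\rho/p_H$,
which is the stated limit of $V$.

Let $N(p)$ be expected discounted unaudited funding. Accounting for the
administrator's benefits and costs gives
\begin{equation}
 V=b\rho F+cN-b(1-p)W.
 \label{eq:account}
\end{equation}
Never diverting under audit is optimal for type $O$, so
$W=\E_H\int re^{-rt}\pi_N\,dt$. Also
$N=p\,\E_H\int re^{-rt}\pi_N(1+z_t)\,dt$. From a prior below $p_T$,
unaudited funding occurs only at beliefs in $[p_2,p_T]$. Therefore
$pW/p_T\leq N\leq pW/p_2$. Substituting in \eqref{eq:account} and using
$bp_H+c=b$ yields
\[
 b\rho F(p)=V(p)+bW(p)\left(1-\frac p{p_H}\right)+o(1),
\]
uniformly in $p<p_T$. At $p=x$ this gives the limit of $F(x)$. At
$p=p_1$ we have $V=0$ and $W=w_1$, so $F(p_1)\to1/2$. Finally, the belief
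reaches $p_1$ with probability $(p_T-x)/(p_T-p_1)$, which tends to
$1-x/p_H$.

\subsection{Proof of Proposition~\ref{prop:commit}}

Let $\underline z<\overline z$ be the odds at $p''$ and $p'$. On the
interval between them, define $W$ and $s$ by
\[
 \frac{z-\underline z}{\overline z-\underline z}
 =\frac{\int_W^1\varphi}{\int_0^1\varphi},\qquad
 s=\frac{\theta(\overline z-\underline z)}{\int_0^1\varphi}\,\varphi(W),
\]
and set $\alpha=1$ elsewhere. Then $s=O(\sqrt\theta)$ on the interval, so
$s<z$ there for small $\theta$. Equations \eqref{eq:indiff} hold with
$\pi_A=1$, and $W(\underline z)=1$, $W(\overline z)=0$. As in
Appendix~\ref{app:eq}, every strategy of the agency yields $W$. For each
fixed $w>0$, $\int_w^1\varphi/\int_0^1\varphi\to0$. Hence $W(x)\to0$.
Funding is full forever with probability $(x-p')/(p''-p')$, and
\eqref{eq:account} gives the bound on $V$.

\section{Audit errors in discrete time}\label{app:discrete}

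We prove Proposition~\ref{prop:discrete}. Put $\psi=1-2\varepsilon$, and
let $\alpha(z)$ be the probability of diversion under audited funding. A
clean report and an adverse report lead respectively to the odds
\[
 z_+=z\left(1-\frac{\psi\alpha}{1-\varepsilon}\right),\qquad
 z_-=z\left(1+\frac{\psi\alpha}{\varepsilon}\right).
\]
Let $\tilde z$ equal $z_+$ with probability $1-\varepsilon$ and $z_-$
otherwise. This is the transition at an inspection of type $H$, and
$\E\tilde z=z$. As \citet{AL2026a} observe, $\alpha=0$ is impossible,
since reports would then be ignored. Diversion is thus optimal at every
belief. Its incentive constraint and the agency's value equation are
\begin{equation}
 D:=\frac\psi\vartheta\{W(z_+)-W(z_-)\}\leq1,\qquad
 W=\pi_N+\pi_A\left[1-D+\frac{\E W(\tilde z)-W(z)}{\vartheta}\right].
 \label{eq:discrete}
\end{equation}

Consider an equilibrium that has a funding cutoff or has monotone
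values. In the first case let $z_1$ be the odds at the cutoff. In the
second let $z_1=\inf\{z:V(z)=0\}$. This infimum is finite: otherwise
funding would never stop, the agency would always divert, and $V$ would
be negative at low beliefs. In both cases funding is certain for
$z<z_1$, $V=0$ for $z>z_1$, and $z_1\geq z_*$. Put
$\omega=\sup_{z>z_1}W(z)$, which is zero in the first case.

For $z>z_1$, audited funding cannot have a positive current payoff,
because continuation values are nonnegative. Hence $\alpha>\rho$ and
\begin{equation}
 z_+\leq\left(1-\frac{\psi\rho}{1-\varepsilon}\right)z<(1-\psi\rho)z.
 \label{eq:step}
\end{equation}
Choose $z$ just above $z_1$ and set $\zeta_0=z_+$. By
\eqref{eq:discrete} and \eqref{eq:step},
$\zeta_0\leq(1-\psi\rho)z_1$ and $W(\zeta_0)\leq\omega+\vartheta/\psi$.
Let $(\zeta_j)$ be the Markov chain with the transition above. It is a
positive martingale, so it reaches $[z_1,\infty)$ with probability at
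most $1-\psi\rho$. We show that this is impossible if $\omega$ is small.

Set $\mu=\rho\varepsilon(1-\varepsilon)/16$ and $\gamma=\psi^2\rho/4$.
Take $z<z_1$ with $W(z)\leq\mu/2$, and let
$X=\{W(\tilde z)-W(z)\}/\vartheta$. Since $\pi_N+\pi_A=1$ and $W<1$, the
bracket in \eqref{eq:discrete} is at most $W$. Thus $\E X\leq W-1+D$.

If $0\leq D\leq1$, the variable $\gamma(X-\E X)$ is bounded by one in
absolute value and has variance $4\gamma\mu D^2\leq1/4$. Use
$e^{u}\geq1+u+u^2/3$ for $|u|\leq1$, and $\log(1+u)\geq3u/4$ for
$0\leq u\leq1/12$. These give
\[
 \log\E e^{-\gamma X}\geq\gamma(1-D+\mu D^2-W)
 \geq\gamma(\mu-W)\geq\frac{\gamma\mu}2.
\]
If $D<0$, Jensen's inequality gives the same final bound.

Let $S$ be the first index $j$ at which $\zeta_j\geq z_1$ or
$W(\zeta_j)>\mu/2$. The process
\[
 M_j=\exp\left\{-\frac{\gamma}{\vartheta}[W(\zeta_j)-W(\zeta_0)]
                -\frac{\gamma\mu j}2\right\},
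\]
stopped at $S$, is a bounded submartingale. It tends to zero if
$S=\infty$. If $\zeta_S\geq z_1$, then
$W(\zeta_S)\geq\omega-\vartheta/\psi$. This is immediate when $\omega=0$.
With monotone values it follows from $D\leq1$, since the last report was
adverse and a clean one would have given a value of at least $\omega$.
Hence $M_S\leq e^{2\gamma/\psi}=e^{\psi\rho/2}$ on this event. Optional
stopping yields
\[
 1\leq(1-\psi\rho)e^{\psi\rho/2}
 +\exp\left\{-\frac\gamma\vartheta
        \left(\frac\mu2-\omega-\frac\vartheta\psi\right)\right\}.
\]
The first term is at most $e^{-\psi\rho/2}<1$. Therefore
$\omega\geq\mu/2-C_0\vartheta$, where $C_0$ depends only on $\rho$ and
$\varepsilon$. For small $\vartheta$ this contradicts $\omega=0$, which
proves (i).

With monotone values, $W\geq\omega$ for $z\leq z_1$. For $z>z_1$,
\eqref{eq:discrete} and \eqref{eq:step} give
\[
 W(z)\geq W(z_-)\geq W(z_+)-\frac\vartheta\psi
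 \geq W((1-\psi\rho)z)-\frac\vartheta\psi.
\]
At most $1+\log(z/z_*)/(\psi\rho)$ iterations bring the argument to
$z_1$ or below. Since $z<1/p$, this proves (ii).

\end{document}
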